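# Undecidability of Bounded Latency for Multiple Classes of AVB Traffic at a Single TSN Port with Standard Credit Behavior

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Time-Sensitive Networking (TSN), several classes of Audio-Video-Bridging (AVB) traffic can share an output port with scheduled traffic, under Credit-Based Shapers (CBS) and a Gate Control List (GCL). Existing analyses give sufficient conditions for the AVB latency to be bounded. We prove that no computable condition is both necessary and sufficient. For one non-preemptive port with exclusive gating, the standard credit behavior and unbounded queues, it is undecidable whether the worst-case delay of a sporadic flow is finite. The proof uses eight fixed flows in six classes, with fixed idle slopes and a link utilization below 0.4%. The only input is the GCL, whose length is not restricted. Consequently, finite worst-case delays admit no computable bound. We also consider strictly periodic flows with given offsets and buffers of three frames, allowing classes to be offered more traffic than they reserve. In that setting, both credit overflow and compliance with a given deadline are undecidable.

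## I. Introduction

TSN allows safety-critical traffic to be carried over Ethernet [1]. A common configuration, called TSN/GCL+CBS, reserves time windows for Scheduled Traffic (ST). The remaining time goes to several prioritized AVB classes, each regulated by a CBS. An AVB frame may start only if it can finish before the next ST window, which creates a guard band. Certifying such a system requires a bound on the worst-case delay (WCD) of every AVB flow.

Without gates, bounds have been derived using Network Calculus [2] and eligible intervals [3]. Scheduled traffic was added in [4], [5]. Mohammadpour et al. [6] improved the credit bounds and proved them tight for the two highest classes. In the standard, however, credit keeps growing during the guard band, and Daigmorte and Boyer [7] studied the consequences of this rule. Zhao et al. [8] then gave an analysis for any number of classes under the standard behavior, and reduced its pessimism with shaping curves. Such formal analysis is needed, since the latency formulas in the standards can be unsafe [9].

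These works leave open whether the pessimism can be removed altogether. The weakest form of this goal is an analysis that returns a finite bound whenever the true WCD is finite. Results on related models suggest that this should be possible, if expensive. Exact delay computation in feed-forward networks is NP-hard under arbitrary multiplexing [10], as is response-time computation under fixed priorities [11], but both problems are decidable. Exact delays in feed-forward FIFO networks are also computable [12].

Undecidability is known for richer systems. Gamarnik [13] and Gamarnik and Katz [14] use queues as counters to show that stability is undecidable. The former needs generalized priority rules, and the latter a network of servers with prescribed arrivals. For task automata, the proof uses preemption and lets task completions influence future releases [15]. A TSN port has one server, at most eight queues, a fixed priority order, and sources that never observe it.

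The main contributions of this paper are the following.

- For sporadic flows at one TSN/GCL+CBS port with unbounded queues, as modeled in [8], finiteness of the WCD is undecidable (Theorem 1). Six classes suffice, and everything except the GCL is fixed.
- In that model, every safe and terminating analysis returns an infinite bound on infinitely many configurations whose WCD is finite. No computable function bounds the finite WCDs (Corollary 1).
- For periodic flows that may exceed their reservations, credit overflow and deadline compliance are undecidable even with finite buffers (Theorem 2).

The main difficulty is that a sporadic source may delay or omit any frame, and so corrupt a computation carried out by the port. We build a GCL under which, once the backlog is large, any such corruption reduces a weighted sum of the queue lengths. We then use that sum as the budget of a computation that is repeatedly restarted. The budget idea comes from undecidability proofs for reset nets and lossy counter machines [16], [17]. What is new is its enforcement by priorities and guard bands alone.

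Sects. II and III describe the model,and Sect. IV recalls counter machines. Sect. V treats sporadic traffic and Sect. VI treats finite buffers. Sect. VII concludes.

## II. System Model

We consider one output port with link rate 1, so the length of a frame, overheads included, is its transmission time. A *sporadic flow* has a class, a frame length and a minimum frame interval. An *arrival pattern* gives each flow a finite or infinite sequence of real arrival times, starting no earlier than 0 and respecting that interval. Simultaneous arrivals in one class may be enqueued in any order.

The port starts with empty queues and zero credits. The *delay* of a frame runs from its arrival to the end of its transmission, and is infinite if the frame is never sent. The WCD of a flow is the supremum of the delays of its frames over all arrival patterns.

There are six AVB classes, numbered $0,\dots,5$ in order of decreasing priority, and no best-effort traffic. Queues are unbounded except in Sect. VI.

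## III. TSN/GCL+CBS Output Port

The GCL is a periodic list of disjoint *windows* with integer endpoints. Gating is exclusive: all AVB gates are open inside the windows and closed outside them, where the time belongs to ST traffic.

Each class has a FIFO queue and an idle slope $I\in(0,1)$. The head frame of a queue is *eligible* if the credit of its class is non-negative and the frame fits in the rest of the current window. Whenever the link is free, the eligible frame of highest priority starts, and it is not preempted. A frame arriving at time $t$ can be selected at $t$.

The credit follows the standard behavior [1], [8].

- It is constant while the gate is closed.
- It decreases at rate $1-I$ while the class transmits.
- At other times with the gate open, it increases at rate $I$ if the queue is non-empty or the credit is negative. This includes the guard band.
- A positive credit is reset to zero when the queue is empty and the class is not transmitting.

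## IV. Counter Machine Background

A two-counter machine $\mathcal M$ has finitely many states and two non-negative counters, both initially zero. An instruction either increments a counter, or tests a counter for zero and decrements it if it is positive. It is undecidable whether $\mathcal M$ halts [18].

Call $\mathcal M$ *bounded* if its counters stay bounded. Boundedness is also undecidable. Indeed, an unbounded machine does not halt, and a bounded machine can be simulated until it halts or repeats a configuration.

## V. Worst-Case Analysis for Sporadic AVB Traffic

### A. Main Result

Let $H=1140$, $a_j=100^j$ for $1\le j\le5$, and $P=100\,a_5^2H$. Table I lists the flows. We call classes $1,\dots,5$ the *data classes*.

**Table I. The fixed traffic**

| Flow | Class | Frame length | Minimum interval | Idle slope of the class |
|---|---|---|---|---|
| short | 0 | 1 | $2H$ | $1/2$ |
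| long | 0 | 7 | $2H$ | $1/2$ |
| data $j$, $1\le j\le 5$ | $j$ | $\ell_1,\dots,\ell_5=16,15,14,12,11$ | $P/a_j$ | $1/24$ |

**Theorem 1.** *From a two-counter machine $\mathcal M$ one can compute a GCL with the following properties, for the sporadic flows of Table I and unbounded queues.*

1. *If $\mathcal M$ is bounded, all eight flows have finite WCD.*
2. *If $\mathcal M$ is unbounded, the flow of class 3 has infinite WCD, already under a strictly periodic arrival pattern.*

*Hence, given a GCL, it is undecidable whether that flow has finite WCD, and whether all flows do.*

With a unit of 90 bytes, the frames occupy between 90 and 1440 bytes. The flows use less than 0.4% of the link, and the idle slopes sum to less than 75%. The AVB gates will be open more than 87% of the time, so every class sends far less than it reserves.

The proof stores the computation in the five data queues. Let $e_1,\dots,e_5$ be the unit vectors and let $e_6=0$. Define the *weights*, the *potential* and the *transfer vectors* by
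$$
w_j=6-j,\qquad \Phi(q)=\sum_{j=1}^5 w_jq_j,\qquad f_j=e_j-e_{j+1}.
$$
Thus $w_6=0$, and $\Phi(f_j)=1$ for $1\le j\le5$.

The *reference pattern* is strictly periodic. For $k\ge0$, short frames arrive at $2kH+\frac12$, long frames at $(2k+1)H+\frac12$, and frames of data class $j$ at $(k+\frac12)P/a_j$.

We assemble windows into stations, stations into blocks, and blocks into slots. The proof of Theorem 1 is completed in Sect. V-F.

### B. Stations and Credit Recovery

Station $k$ begins at time $kH$, and times within a station are measured from its beginning. Every station contains the 100 *filler* windows $[40+11i,\,50+11i)$, $0\le i<100$. No data frame fits in a filler. An *empty* station has no other window. The other types are given in Table II.

**Table II. Stations**

| Type | Parity of $k$ | Windows besides the fillers |
|---|---|---|
| $X^-_m$ | even | $[0,1)$ and $[2,2+\ell_m)$ |
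| $F_{j,m}$ | even | the *test window* $[0,\ell_j)$, and $[20,20+\ell_m)$ |
| $X^+_m$ | even | $[1,1+\ell_m)$ |
| $G$ | even | $[0,13)$ |
| $W$ | odd | $[1,18)$ |
| $A$ | odd | $[0,11)$ and $[20,37)$ |

No window holds two data frames. A class-0 frame is *near* a station if it arrives at a relative time in $[-300,40]$. A data class is *stocked* in a sequence of stations if its queue is non-empty from $H$ before the sequence until its end.

**Lemma 1.** *The following hold for every arrival pattern.*

*(a) Every class-0 frame has delay less than 300. For each station, at some relative time in $(-300,0]$, class 0 has no frame and zero credit.*

*(b) A flow of class 0 cannot have frames near two consecutive stations. If it has frames near stations $k$ and $k+2$, the relative arrival time of the first is at most that of the second.*

*(c) Every data class begins every station with non-negative credit. A stocked class is never held back by its credit.*

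*Proof.* (a) Call class 0 busy when it has a frame, queued or in transmission, or negative credit. Suppose that a busy period lasts 300 or more. Its first 300 time units contain at most two arrivals.

At the opening of each filler in this interval, either a frame starts or the credit is negative. A negative credit is at least $-7/2$ and returns to zero within that filler. So each frame accounts for at most two fillers. The interval contains more than four fillers, a contradiction.

(b) The minimum interval is $2H$, which exceeds $H+340$.

(c) A data credit is at least $-16$. The fillers of a station provide 1000 units of open time in which no data frame is sent. This restores a negative credit, and it leaves a stocked class with credit above 25. A station sends at most two data frames. ∎

By (a), only near frames of class 0 affect the windows of Table II.

Call the windows of length 17 *wide*. Every data frame fits in a wide window after a short frame, and none fits after a long frame. Hence we have the following property.

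**(W)** *If a data class of weight $\omega$ is stocked, a wide window sends a data frame of weight at least $\omega$, unless a long frame starts within one time unit of its opening.*

### C. Blocks

A *block* consists of eight consecutive stations, the first of them odd. Table III gives the initial stations of each block, and the remaining ones are empty. A probe $(j,m)$ is defined for $1\le j,m\le5$ with $m\notin\{j-1,j\}$.

**Table III. Blocks**

| Block | Stations | Nominal weight |
|---|---|---|
| probe $(j,m)$ | $W,\ X^-_m,\ W,\ F_{j,m},\ W,\ X^+_m,\ W$ | $w_j+3w_{m+1}$ |
| audit | $A$, empty, $W$ | 1 |
| gain block | $W,\ G,\ W$ | 1 |

A block sends at most eight data frames. Its *excess* is the total weight of these frames minus its nominal weight.

A probe *passes* if the vector of data frames that it sends is $e_j+3e_{m+1}$. It *fails* if this vector is $e_{j+1}+e_m+2e_{m+1}$. Both outcomes have zero excess. Compared with a pass, a failure adds $f_j-f_m$ to the queue lengths.

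**Lemma 2.** *Consider a probe $(j,m)$ in which those of the classes $j+1$, $m$, $m+1$ that exist are stocked.*

*(a) The excess is non-negative for every arrival pattern.*

*(b) Suppose that the excess is zero and one of the classes $1,\dots,4$ is stocked. Then the probe passes if queue $j$ is non-empty when the test window opens, and fails otherwise.*

*(c) Under the reference pattern, the outcome is always as described in (b).*

*Proof.* In what follows, sending class 6 means sending nothing.

*Case 1: no long frame is near an even station of the probe.* Consider the last window of Table II in each of the three even stations. Each has length $\ell_m$. Call it *blocked* if a short frame is waiting when it opens. It then sends class $m+1$, and otherwise it sends class $m$.

The test window sends class $j$ or class $j+1$. In the latter case we say that it *deviates*. If $b$ windows are blocked and $d\in\{0,1\}$ indicates a deviation, the even stations send weight
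$$
w_j+3w_m-b-d=(w_j+3w_{m+1})+(3-b-d).
$$

Let $s^-\le s\le s^+$ be the relative arrival times of the short frames near the three even stations, where such frames exist. Blocking in $X^-_m$ requires $s^->0$, since otherwise the frame leaves in the window $[0,1)$ or earlier. Blocking in $X_m^+$ requires $s^+\le1$.

So $b=3$ implies $0<s\le1$. If the test window then deviated, the link would be free from time $\ell_j-1$ at the latest, and the short frame would be sent in the test window. It could not block the next window. Hence $b+d\le3$, which gives (a).

Zero excess means that the wide windows send no data and $b+d=3$. If $(b,d)=(3,0)$, the probe passes and queue $j$ was non-empty. If $(b,d)=(2,1)$, the probe fails, and we claim that queue $j$ was empty. Otherwise the deviation was caused by a short frame with $s\le0$, sent in the test window. Then neither $F_{j,m}$ nor $X^-_m$ has a blocked window, which contradicts $b=2$.

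*Case 2: long frames are near $k\ge1$ even stations.* Let $\omega$ be the largest weight of a stocked class, so that $\omega\ge\max(w_{j+1},w_m)$. By Lemma 1(b), at least $k+1$ stations $W$ have no long frame near them. By (W), they send weight at least $(k+1)\omega$.

Assign the share $w_{m+1}$ of the nominal weight to each of $X_m^\pm$, and the share $w_j+w_{m+1}$ to $F_{j,m}$. A window in which no long frame is sent behaves as in Case 1.

- A station $X^\pm_m$ meets its share if no long frame is near it. Otherwise it falls short by at most $w_{m+1}\le\omega$.
- The station $F_{j,m}$ falls short by at most 1 if no long frame is near it. Otherwise it falls short by at most $\max(w_j,w_{m+1}+1)\le\omega+1$.

The total shortfall is at most $k\omega+1$, so the excess is at least $\omega-1$. This gives (a), and shows that Case 2 cannot occur in (b).

For (c), each long frame starts at the opening of its wide window, and $s^-=s=s^+=\frac12$. The short frames block $X^-_m$ and $X^+_m$. The middle one blocks the second window of $F_{j,m}$ exactly when a frame of class $j$ fills the test window. ∎

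**Lemma 3.** *Suppose that some data class is stocked.*

*(a) An audit has non-negative excess. If its excess is zero, its only data frame is one of class 5.*

*(b) If a gain block sends weight at most 1, queue 4 is empty when $G$ opens. If it sends no data, queue 5 is then empty as well.*

*Proof.* (a) Suppose that no data frame is sent. By (W), a long frame is sent in each of the two wide windows, and the one near $W$ arrives by relative time 2. By Lemma 1(b), the one near $A$ also arrives by time 2.

At most one short frame precedes it. That frame starts by time 2, and the credit is non-negative again by time 4. So the long frame starts by time 4 and fits in $[0,11)$, if it has not left earlier. It is therefore not sent in the wide window, a contradiction. Finally, only class 5 has weight 1.

(b) If a long frame were near $G$, both stations $W$ would send data, giving weight at least 2. So at most a short frame is near $G$. Classes 4 and 5 fit in $G$ even after it, while classes 1, 2 and 3 never fit. ∎

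Under the reference pattern, an audit that finds queue 5 non-empty sends exactly one data frame, of class 5. That frame fills the first window, so the long frame takes the second. A gain block sends one frame of class 4 if there is one, otherwise one frame of class 5 if there is one, and no other data.

### D. Slots

Slot $k\ge1$ is a train of consecutive blocks placed around time $kP$. All stations outside the trains are empty.

A train begins with $r_1$ probes $(1,5)$, then $r_2$ probes $(2,5)$, $r_3$ probes $(3,5)$, $r_4$ probes $(4,5)$, and $r_5$ audits. We call these the *removal blocks* of classes $1,\dots,5$. Each is meant to remove one frame of its own class. There are three kinds of slot.

- A *shift* by $t\in\{-10,\dots,10\}^5$ has $r_j=a_j-t_j$. Its train ends at $kP-H$.
- A *test slot* $(j,m)$ has $r_j=a_j+9$ and $r_i=0$ for $i\ne j$. Two *final* probes $(j,m)$ follow. The test window of the second opens at $kP$.
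- An *end slot* has $r_j=a_j+10$ for all $j$. A gain block follows, whose station $G$ opens at $kP$.

A train has at most $3a_5$ blocks, so it sends at most $24a_5$ data frames. Put $B=25a_5$.

The *work period* of a slot runs from $H$ before its train to the end of the train. It is shorter than $P/(2a_5)$. Each data flow therefore has at most one arrival in it, and none under the reference pattern.

Let $q^k_j$ be the number of class-$j$ frames that have arrived by time $kP$, minus the number sent in slots up to $k$. Since a train may extend slightly past $kP$, we have $q^k_j\ge-1$.

Write the number of class-$j$ arrivals in $((k-1)P,kP]$ as $a_j-\mu_j$, where $\mu_j\ge0$ counts the *missing* frames. The *loss* of slot $k$ is
$$
\lambda_k=\sum_j w_j\mu_j+\sum_{\text{blocks of the slot}}\text{excess}.
$$
Let $\nu_k$ be $\sum_jw_ja_j$ minus the nominal weights of all blocks of the slot. It depends only on the GCL, and
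$$
\Phi(q^k)-\Phi(q^{k-1})=\nu_k-\lambda_k. \tag{1}
$$

Table IV gives the intended effect of each slot. Inequalities between vectors are componentwise, and $\mathbf 1$ is the all-ones vector. The constant vector in the table is $c_{j,m}=(a_1,\dots,a_5)-(a_j+11)e_j-6e_{m+1}$.

**Table IV. Intended effects**

| Slot | Condition on $q=q^{k-1}$ | Intended $q^k$ |
|---|---|---|
| shift by $t$ | $q\ge0$, $\ q+t\ge10\cdot\mathbf 1$ | $q+t$ |
| test $(j,m)$ | $q\ge10\cdot\mathbf 1$ | $q+c_{j,m}$, plus $f_j-f_m$ if $q_j=10$ |
| end | $q=(x,0,v)+10\cdot\mathbf 1$, $\ x\in\mathbb N^3$, $v\in\mathbb N$ | $(x,0,\max(v-1,0))$ |

**Lemma 4.** *Under the reference pattern, a slot whose condition holds has its intended effect. Under any pattern, suppose that some data queue is non-empty throughout the work period. Then the following hold.*

*(a) We have $\lambda_k\ge0$, except that an end slot may have $\lambda_k=-1$. In that case $q^k=(x,0,0)$ with $x\in\mathbb N^3$.*

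*(b) If at least two frames are missing, then $\lambda_k\ge1$.*

*(c) Suppose that $\lambda_k\le0$ and that the condition in Table IV holds. For an end slot, suppose also that $x\ge(10,10,10)$ and $v\ge B$. Then $\lambda_k=0$ and the slot has its intended effect.*

*Proof.* Under the reference pattern, all data frames of the slot arrive before its work period. Every removal block removes one frame of its class. In a test slot, $q_j-9$ frames of class $j$ remain for the two final probes. The effects in Table IV follow.

Now take any pattern. During the work period, queue $i$ holds at least
$$
q_i^{k-1}+a_i-\mu_i-1-(\text{class-}i\text{ frames sent so far in the slot}) \tag{2}
$$
frames. We first show that $\lambda_k\ge1$ whenever some probe lacks the stock required by Lemma 2.

Suppose that some class $i$ is not stocked in some removal block of a class $j<i$. Take the largest such $i$. The classes before $i$ have at most $3a_{i-1}$ removal blocks. These send at most $24a_{i-1}$ frames and have total nominal weight at most $15a_{i-1}$. By (2), $\mu_i\ge a_i-24a_{i-1}-2$.

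By the choice of $i$ and Lemmas 2 and 3, the other removal blocks have non-negative excess. The blocks after them have total nominal weight at most 34. Therefore $\lambda_k\ge61a_{i-1}-36>0$.

If there is no such $i$, all removal blocks have non-negative excess. Suppose next that, in a test slot $(j,m)$, a class $i\ne j$ is not stocked in a final probe. The final probes send at most 16 frames. By (2), at least $a_i-18$ frames of class $i$ are missing or were sent in removal blocks.

- If $i>j$, the removal blocks send at most $16a_j$ frames, so $\mu_i\ge84a_j-18$.
- If $i<j$, each class-$i$ frame sent in a removal block outweighs the entire nominal weight $w_j$ of that block. It contributes at least 1 to the loss.

In both cases $\lambda_k\ge82-34>0$.

In the remaining case, Lemmas 2 and 3 apply to every block. Every excess is non-negative, except that a gain block sending no data has excess $-1$. This proves (b) and the inequalities in (a). If $\lambda_k=-1$, the gain block sends no data. Then $q^k$ is the vector of actual queue lengths at $kP$, and Lemma 3(b) completes (a).

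For (c), we are in this remaining case. In an end slot, $v\ge B$ keeps queue 5 non-empty, so the gain block sends data. Hence no frame is missing and every excess is zero. Each audit, and the gain block if there is one, sends one frame of class 5.

Go through the probes in order. By (2), class 1 stays stocked, or class 2 does if class 1 is being tested. So Lemma 2(b) applies to every probe. Also by (2), every removal probe finds its queue non-empty and passes, except possibly those of class 4 in an end slot.

In an end slot, queue 4 is empty at $kP$ by Lemma 3(b). So all its $a_4+10$ frames were sent. Only passing removal probes of class 4 can have sent them, so all of those pass too.

In a test slot, $q_j-9\ge1$ frames of class $j$ are left for the final probes. All but possibly one are present at the first test window, and all have arrived by the second. If $q_j\ge11$, both probes pass. If $q_j=10$, exactly one passes. ∎

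We call an end slot with $\lambda_k=-1$ a *restart*. By Lemma 4, at large backlog a restart is the only way to gain potential, and it leaves queues 4 and 5 empty whatever happened earlier.

### E. Programming the GCL

For $m\notin\{j-1,j\}$, let $T(j,m,c)$ be the operation on integer vectors with $q_j\ge c$ that adds $f_j-f_m$ if $q_j=c$ and does nothing otherwise. When it acts, it raises coordinate $j$ by exactly 1. It always preserves $\Phi$. A *program* is a finite sequence of such operations and of translations by constant vectors.

**Lemma 5.** *Let $\mathcal C$ be a finite set of integers and let $K\in\mathbb N$. Let $\Delta:\{0,\dots,K\}^3\times\mathcal C\to\mathbb Z^5$ be such that all its values have fourth entry zero and the same potential. One can compute a program that maps*
$$
(x,0,c)\ \longmapsto\ (x,0,c)+\Delta(\min(x,K),c)
$$
*for all $x\in\mathbb N^3$ and $c\in\mathcal C$, where the minimum is componentwise.*

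*Proof.* We work with sets of vectors in which coordinate 4 is constant and coordinate 5, the *label*, takes finitely many values. A *gap* is the interval between two consecutive labels.

To *sweep* coordinate $j\in\{4,5\}$, apply $T(j,m_c,c)$ for increasing $c$, from the least value of that coordinate to one below its greatest. Each $m_c$ may be chosen separately. Afterwards coordinate $j$ is constant. For two vectors in which it had values $s<s'$, the second minus the first changes by
$$
\sum_{c=s}^{s'-1}(f_{m_c}-f_j). \tag{3}
$$

A *reversal* sweeps coordinate 5 and then coordinate 4. In a gap of width $g$, choose $m_c=3$ at $g'$ levels of the first sweep, and $m_c\in\{1,2\}$ at the others. This creates a gap of width $g'$ in coordinate 4, in the opposite order. In the second sweep, each of these $g'$ levels contributes 2 to the new label gap if $m_c=5$, and 1 if $m_c\in\{1,2\}$.

A reversal thus reverses the order of the labels. It can give each gap any width from 0 to $2g$, independently of the other gaps.

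*Step 1. Let each label $s$ be assigned a vector $h_s$, all with fourth entry zero and the same potential. If $s+(h_s)_5$ is non-decreasing in $s$, some program adds $h_s$ to all vectors with label $s$.*

Use an even number of reversals to make all widths 2, and another even number to reach the required widths. For each gap, the change produced in the difference across it differs from the required change by an element of
$$
\Lambda=\{d\in\mathbb Z^5: d_4=d_5=0,\ \Phi(d)=0\}.
$$
The vectors $f_1,f_2,e_3$ form an integer basis of the first three coordinates and have potentials $1,1,3$. So $\Lambda$ is generated by $f_1-f_2$ and $3f_1-e_3$.

We correct these discrepancies at the stage where all widths are 2. Each of the following choices preserves width 2.

| Choices in the first sweep | Choices in the second sweep | Change across the gap, relative to the first row |
|---|---|---|
| 3, 3 | 1, 1 | $0$ |
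| 3, 3 | 1, 2 | $f_1-f_2$ |
| 3, 1 | 5 | $3f_1-f_3-f_4-f_5=3f_1-e_3$ |

The last column follows from (3), where the second sweep enters with a minus sign because the order has been reversed. In a pair of reversals, the second also enters with a minus sign. So a pair can add either generator, with either sign, to one gap and nothing to the others. Repeating this removes all discrepancies, and a translation completes Step 1.

*Step 2. The monotonicity assumption can be dropped.*

By Step 1, give the first gap an odd width $g$ and all other gaps width 2. Apply $T(5,3,c)$ at the $g$ levels of the first gap, and then sweep coordinate 4 with $m_c=1$. The lowest label lands $g$ above the second lowest, and the other labels keep their spacing.

By the choice of $g$, the lowest label can be moved to any position in the order. Such moves generate every permutation. So we first put the labels in the required order, and then use Step 1 to add what remains of each $h_s$.

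*Step 3. The label can be made to determine $(\min(x,K),c)$.*

For $i=1,2,3$ and $t=0,\dots,K-1$ in turn, we ask whether $x_i=t$. We maintain two properties. Labels correspond one-to-one to the possible combinations of $c$ and the answers so far. The total vector added so far depends only on the label.

Before asking, use Step 1 to make all widths at least 3. At the same time, make the $i$th entry of the total added vector equal to 0 for labels with $x_i\ge t$, and to $t+1$ for the others. The condition on potentials can be met because any two of the weights $5,4,3$ are coprime.

Now $T(i,5,t)$ acts exactly when $x_i=t$, and it lowers the label by 1. If $i=3$, it also lowers coordinate 4 by 1. In that case we sweep coordinate 4 with $m_c=1$, after which the affected labels are lower by 2. In either case the new labels are distinct from the old ones, and both properties are maintained.

After all questions, Step 2 adds the vectors needed to reach the prescribed values. ∎

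A program of Lemma 5 can be implemented by slots, for $\mathcal C\subset\mathbb N$. We let the queue vector be the program's vector plus an offset that depends only on the position in the program. The intermediate vectors are bounded below, uniformly in $x$ and $c$. Before $T(j,m,c)$ we can therefore choose the offset so that level $c$ of coordinate $j$ becomes 10 and all other coordinates are at least 10. A test slot $(j,m)$ then performs the operation.

To change the offset, first shift by $10\cdot\mathbf 1$ and then move each coordinate monotonically to its target. The condition for a shift holds at every step, provided that the final vector is at least $10\cdot\mathbf 1$.

We finish with offset $10\cdot\mathbf 1$ and append an end slot. The resulting sequence of slots is called a *round*. If the program's output is $(x',0,v)\ge0$, all conditions in Table IV hold, and the intended effect of the round is $(x',0,\max(v-1,0))$.

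### F. Proof of Theorem 1

*Construction.* Assign distinct *codes* to the states of $\mathcal M$ and to one further state, *clear*. All codes are multiples of 3 and at least $B$. Let $\mathcal C$ consist of these codes together with 0 and 1. Let $K$ be a multiple of 3 with $K\ge\max\mathcal C+200$.

Between rounds, the intended queue vector has the form $(x,0,c)$ with $c\in\mathcal C$. For $i=1,2$, counter $i$ of $\mathcal M$ is represented by $\lfloor(x_i-10)/3\rfloor$. The entry $x_3$ is the unused budget.

The GCL period consists of two rounds. Put $o=3$ in the first and $o=-3$ in the second. This alternation serves only to start the computation from an empty port. From a vector of potential $n$, a round makes one of two kinds of transition.

- A *move* leads to some $(x',0,c')$ of potential $n+o$. The program outputs $v=c'+1$.
- A *gain* leads to some $(x',0,0)$ of potential $n+o+1$. The program outputs $v=0$.

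In both cases the program adds potential $o+1$, as Lemma 5 requires. The values $\nu_k$ sum to $o$ over a round, and so to zero over a GCL period.

The transition is given by the first applicable rule below. In rules 2, 3 and 5, $x_3$ is adjusted at the end to give potential $n+o$. This is possible because all other changes are multiples of 3.

1. If $c\in\{0,1\}$ and all $x_i<K$, gain to some $x'\ge0$. As the only exception, in the second round move from $(0,1,0,0,0)$ to $(0,0,0,0,1)$.
2. If $c=0$, subtract $K$ from the first $x_i\ge K$, add 12 to each of $x_1,x_2,x_3$, and move to *clear*.
3. If the state is *clear* and $\max(x_1,x_2)\ge13$, subtract 3 from each of $x_1,x_2$ that is at least 13, and stay in *clear*.
4. If $c\ge B$ and $x_3<K$, gain to some $x'\ge x$.
5. If $c\ge B$, move from *clear* to the initial state of $\mathcal M$, or execute one instruction of $\mathcal M$. A halted machine stays halted.

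Every integer from 3 upward is a non-negative combination of $3,4,5$, so rule 4 can always be satisfied. Where no rule applies, or rule 1 has no non-negative solution, choose a gain with any integer $x'$. These cases will not occur in the runs of the rules considered below. The change of the vector depends only on $(\min(x,K),c)$, so Lemma 5 provides both rounds.

Consider the rules started at $(x,0,0)$ with $x\in\mathbb N^3$ and some $x_i\ge K$. They clear both counters and then simulate $\mathcal M$ from its initial configuration, until rule 4 applies. Rule 2 gives $x'\ge(12,12,12)$. Rule 3 increases $x_3$, and rule 5 decreases it by at most $K-10$. So every move in this run satisfies
$$
x'\ge(10,10,10)\quad\text{and}\quad v\ge B. \tag{4}
$$

*Unbounded machine.* Use the reference pattern. By Lemma 4, the port follows the rules. Starting from the empty port, the potentials after the first four rounds are $4,1,5,3$. From then on, every gain under rule 1 has target potential at least 3, and so is possible.

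Since $\mathcal M$ is unbounded, every simulation ends with rule 4. There are thus infinitely many gains, and the potential tends to infinity. After each clearing phase we have $x_1,x_2\le12$, so $x_3$ is unbounded. The last frame of a FIFO queue of length $N$ has delay at least $N$. Hence the flow of class 3 has infinite WCD.

*Bounded machine: queue lengths.* There is an $n_0$ such that the rules never gain when started at any $(x,0,0)\ge0$ of potential at least $n_0$. Indeed, after clearing, $x_1$, $x_2$ and $c$ are bounded independently of the potential, so $x_3\ge K$ forever.

Take any arrival pattern and put
$$
\Psi_k=\Phi(q^k)-\sum_{i\le k}\nu_i .
$$
The difference $\Psi_k-\Phi(q^k)$ is periodic, hence bounded. By (1), $\Psi_k-\Psi_{k-1}=-\lambda_k$. This is at most a constant $U$, namely the largest total nominal weight of a slot.

Choose $\Psi^*\ge15$ so that $\Psi_k\ge\Psi^*$ implies both $\Phi(q^k)\ge n_0$ and $q_j^k\ge B$ for some $j$. Lemma 4 then applies to slot $k+1$. Note that $\Psi_0\le15$.

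Consider a maximal interval of indices on which $\Psi_k\ge\Psi^*$. At its first index, $\Psi_k\le\Psi^*+U$. Within the interval, $\Psi$ increases only at restarts, and then by 1.

A restart leaves a vector $(x,0,0)\ge0$ of potential at least $n_0$. By (4) and Lemma 4(c), the following slots have zero loss and obey the rules until some slot has positive loss. So between any two restarts in the interval, $\Psi$ decreases by at least 1. Therefore
$$
\Psi_k\le\Psi^*+U+1\qquad\text{for all }k .
$$
All queue lengths are thus bounded by a constant $Q$ that does not depend on the pattern.

*Bounded machine: delays.* Class 0 is covered by Lemma 1. Suppose that a frame of data class $j$ waits throughout $N$ consecutive slots, including their arrival intervals and work periods. Queue $j$ is non-empty all this time, so Lemma 4 applies to each of these slots.

Every later frame of class $j$ is still queued, so at most $Q$ of the slots contain a class-$j$ arrival. These have $\lambda_k\ge-1$. All the others have $\lambda_k\ge1$ by Lemma 4(b). So $\Psi$ decreases by at least $N-2Q$. Since $\Psi$ is bounded above and below, $N$ is bounded independently of the pattern. All WCDs are finite. ∎

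### G. Consequences for Timing Analysis

**Corollary 1.** *Consider the flows of Table I with unbounded queues, and the WCD of the flow of class 3 as a function of the GCL.*

*(a) Every algorithm that always terminates and returns a valid upper bound on this WCD, possibly $\infty$, returns $\infty$ for infinitely many GCLs whose WCD is finite.*

*(b) No computable function of the GCL bounds this WCD whenever it is finite.*

*Proof.* (a) With only finitely many such GCLs, the algorithm and a finite table would decide finiteness.

(b) Given such a function and a machine $\mathcal M$, build the GCL and simulate the reference pattern. Stop when the queue vector repeats at the end of a GCL period, or when queue 3 is long enough to violate the claimed bound. One of the two must happen. In the first case the run is bounded, and so is $\mathcal M$. In the second case the WCD is infinite, and so $\mathcal M$ is unbounded. This would decide boundedness. ∎

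The proof of Theorem 1 uses the shapers only to verify that they do not hold frames back for too long. It therefore also holds with the shapers removed, for non-preemptive strict priority under exclusive gating.

## VI. Finite Buffers and Credit Overflow

Theorem 1 stores its counters in unbounded queues. Under the standard behavior, the credits can store them instead.

**Theorem 2.** *Consider one port with six AVB classes, exclusive gating, the standard credit behavior and drop-tail buffers of three frames per class. The flows are strictly periodic, with given rational offsets, and may exceed the rational idle slopes of their classes. Given the flows, the idle slopes and the GCL, the following are undecidable:*

*(a) whether all credits remain bounded;*

*(b) whether a given flow of the highest class always meets a given deadline.*

*Proof.* (a) Take the GCL of Theorem 1 and the reference pattern for class 0. Add windows of length at most 10 to empty stations outside the work periods, so that every interval $((k-1)P,kP]$ has the same open time $\Theta$. These windows carry no data and do not affect the blocks.

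Give data class $j$ the idle slope $a_j\ell_j/\Theta$. Let $\theta$ denote the open time elapsed since time 0. The flow of class $j$ starts when $\theta=\Theta/(2a_j)$ and has period $H/4$. Its buffer is full at the start of every station of a train, and a station sends at most two data frames. So the queue never empties and the credit is never reset.

After $N$ frames of class $j$ have been sent, and between transmissions, the credit equals
$$
\ell_j\Big(\frac{a_j\theta}{\Theta}-\frac12-N\Big).
$$
It is non-negative exactly when $\theta\ge(N+\frac12)\Theta/a_j$. The class therefore behaves like an unshaped queue fed by virtual arrivals at the open times $(i+\frac12)\Theta/a_j$, $i\ge0$.

There are $a_j$ virtual arrivals per slot. None falls in a work period, because $\Theta/(2a_j)>40a_5H$, while a work period lies within $25a_5H$ of $kP$. So the port sends the same data frames as under the reference pattern, and the credit of class $j$ is within $\ell_j$ of $\ell_j$ times the virtual queue length.

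The credit of class 0 is bounded by the proof of Lemma 1(a). Hence all credits are bounded exactly when $\mathcal M$ is bounded.

(b) Modify the first round. When $c$ is the code of the halting state, let the program output $v=-1$ and some $x'\ge(1,1,1)$ of the required potential. Append the operation $T(5,3,-1)$. It acts only in this case, and it adds $e_4+e_5-e_3$. One virtual frame of class 4 is then left when $G$ opens.

Split the short flow into flows whose period is the GCL period. Designate the one that arrives at relative time $\frac12$ in the station $G$ of the first round, and give it the deadline 12.

Until the halting state is reached, $G$ sends a frame of class 5 or no data. The designated frame then has delay at most $11.5$. Once the halting state is handled, $G$ sends a frame of class 4, and the delay is $12.5$.

If $\mathcal M$ does not halt, this never happens. If $\mathcal M$ halts, the potential grows through gains until the budget suffices for the whole computation, and then it does happen. ∎

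Unbounded credit is essential to part (b). Divide each credit by its idle slope. While it accumulates, it then grows at rate 1, and each frame subtracts a fixed rational amount. All events of a periodic run therefore lie on a fixed rational grid. With finite buffers and bounded credits, the run has finitely many states, and simulation until a state repeats decides every deadline.

Freezing the credit during guard bands, as studied in [7], [8], preserves this grid. So wherever freezing keeps the credits bounded, it makes question (b) decidable.

## VII. Conclusion

For a single TSN/GCL+CBS port with six AVB classes, the standard credit behavior and unbounded queues, it is undecidable whether sporadic flows have bounded latency. Analyses such as [8] can be tightened, but none that accepts arbitrary GCLs can be exact, or even be finite whenever the true WCD is. With finite buffers and periodic flows that may exceed their reservations, the credits alone make overflow and deadline compliance undecidable.

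These results have limits. The GCLs used are far longer than deployed ones, and they contain windows shorter than some frames. Theorem 1 concerns finiteness of the WCD, not the checking of given deadlines for sporadic flows, and it does not cover the frozen credit behavior. We leave open whether exact analysis is possible with two AVB classes, or when every window is longer than every frame.
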